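# A Sketched Polyhedral Approximation Method: Decentralized Linear Programming with $\tilde O((N+Dd)\,d^{7/5})$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyhedral approximation methods for decentralized bilevel optimization leave every agent with its own polytope of cutting planes. The network must then optimize over the intersection of these polytopes. We study the number of bits this takes at high accuracy. For linear programs with $d$ variables and $N$ agents attached to a coordinator, the best known bound is $\tilde O(Nd^{3/2}+d^2)$, which comes from the $\sqrt d$ iterations of an interior-point method. We propose a randomized **Ske**tched **P**olyhedral **A**pproximation method (SkePA) that broadcasts only $\tilde O(d^{2/5})$ vectors of length $d$. On any network with a given spanning tree of depth $D$, it uses $\tilde O(Nd^{7/5}+Dd^{12/5})$ bits. The objective may be any bounded continuous convex function known to the root. The dependence on the accuracy, the bit length and the number of constraints is polylogarithmic or, for the bit length, polynomial. Local computation is not charged. In the coordinator model, this improves the previous bound once $N\ge d^{9/10}$, up to logarithmic factors.

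## 1 Introduction

One way to solve a bilevel problem over a network is to regard the lower level as a constraint and approximate that constraint by cutting planes (Jiao et al. [2023]). In the SPAM algorithm of Anonymous [2023], every agent maintains its own cuts, and the agents jointly optimize over all of them (Eq. (13) there). The motivation for this design is to save communication. However, its convergence theorem concerns stationarity of a regularized Lagrangian, and it does not say how much communication the polyhedral problem requires.

We address that question. Once the agents' copies of the variables are identified, as consensus requires, the basic task is

$$\min_{x\in\mathcal X}\;F(x)\triangleq f(x)+M\max\Big\{0,\ \max_{j\in[n]}\big(\langle a_j,x\rangle-b_j\big)\Big\}.\tag{1}$$

Here the $n$ cuts $(a_j,b_j)$ are divided arbitrarily among $N$ agents. The convex function $f$ and the convex set $\mathcal X\subset\mathbb R^d$ are known to one agent, called the root. Our bounds depend only logarithmically on $M$, so (1) covers hard constraints. In particular it covers linear programs, and each proximal gradient subproblem over the agents' polytopes. Throughout, $\epsilon\in(0,1)$ is the accuracy, $L\ge\log_2(4NndM/\epsilon)$ also bounds the bit length of the coefficients, and $\tilde O$ hides factors polynomial in $L$.

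A cutting plane method for (1) sends every agent $\tilde O(d)$ vectors. An interior-point method sends $\tilde O(\sqrt d)$ vectors, and this gives the best known bound for linear programming (Ghadiri et al. [2024]).

**Major Contributions.** We show that polynomially fewer than $\sqrt d$ vectors suffice. SkePA takes many more steps than an interior-point method, but it transmits almost none of its iterates. Agents detect large violations from short sketches, and small violations are removed by averaging. Our contributions are as follows.

1. We solve (1) with $\tilde O(Nd^{7/5}+Dd^{12/5})$ bits, using only messages between neighbors. No condition number or interior point is assumed.
2. We lower the coefficient of $N$ in the communication complexity of high-accuracy linear programming from $d^{3/2}$ to $d^{7/5}$, in both inequality form and standard form.
3. We prove that a sequence of nested entropic projections can be tracked cheaply by agents who do not know the coordinates in which the entropy is measured. This is the source of the saving.

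## 2 Related Works

**Polyhedral approximation** over networks includes constraints consensus (Notarstefano and Bullo [2011]) and cutting-plane consensus (Bürger et al. [2014]), in which neighbors exchange active constraints. Jiao et al. [2023] and Anonymous [2023] use cuts for distributed bilevel problems. These works prove convergence, and do not give bit bounds that are polylogarithmic in the accuracy.

**Communication complexity** of linear programming was studied by Vempala et al. [2020], who obtained $\tilde O(Nd^3+d^4)$ bits for exact solutions in the coordinator model. Ghadiri et al. [2024, Theorem 1.10] obtained $\tilde O(Nd^{3/2}+d^2)$ bits for high-accuracy solutions, with logarithmic dependence on a condition number and on a ratio of radii. To our knowledge this is the best previous bound. Their lower bound on the coefficient of $N$, proved under a restriction on rounds, is linear in $d$.

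**Sampling and sketching** supply several of our ingredients. Doubling the sampling rate of violated constraints is due to Clarkson [1995]. Assadi [2024] used the fact that each constraint is then violated only a few times. Our rounding step adapts the uniform sampling argument of Cohen et al. [2015], and repeating the objective inside a barrier goes back to Renegar [1988]. Sketches that detect large changes of slack, while leaving the iterates independent of the sketch, appear in the interior-point data structures of van den Brand et al. [2020]. We also use the inner product sketch of Alon et al. [1999] and the classical Rademacher–Menshov dyadic decomposition. What is new is their combination with entropic projections, which reduces the number of transmitted vectors.

## 3 The SkePA Algorithm

**Problem formulation.** We scale the problem so that $\mathcal X$ lies in the unit Euclidean ball and $\|a_j\|,|b_j|,|f|\le1$. For $z=(x,\tau)\in Z\triangleq\mathcal X\times[0,4]$, define

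$$\varphi(z)=f(x)+M\tau,\qquad s_j(z)=\tau+b_j-\langle a_j,x\rangle .$$

Problem (1) is equivalent to minimizing $\varphi$ on $Z$ subject to $s_j\ge0$ for all $j$. Note that $\|\nabla s_j\|\le\sqrt2$ and that $s_j\le6$ on $Z$.

All messages travel on a spanning tree. The root can *broadcast* a number, or *aggregate* a sum or maximum, using one number per edge. An agent *uploads* a constraint by sending it to the root.

We use the parameters

$$K=2+\Big\lceil12\ln\tfrac{6(4M+3)}{\epsilon}\Big\rceil,\quad \eta=4^{-K},\quad k=\lceil C_1dL\rceil,\quad \Lambda=C_2L^2,\quad \lambda=\tfrac{\Lambda d(1+\ln(\Lambda d))}{k},$$

$$\ell=d^{2/5},\qquad h=d^{3/5},\qquad G=C_3L,\qquad T=\lceil4(1+G)\,\ell\log_2(2n)\rceil .$$

Here $C_1,C_2,\dots$ are sufficiently large absolute constants, chosen in this order.

**Polyhedral Approximation.** The root maintains a level $\gamma$ and a growing set $J$ of *kept* constraints. With the concave function $\sigma=\gamma-\varphi$, its outer approximation is

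$$Q=\{z\in Z:\ \sigma(z)\ge0,\ \ s_j(z)\ge0\ \ \forall j\in J\}.$$

The set $Q$ only shrinks. The root also maintains a *chart*. This consists of a point $z^\circ\in Q$ with $s_j(z^\circ)>0$ for all $j\in[n]$, and an affine map $y(z)=Uz+u\in\mathbb R^m$, such that

$$y_i(z)\ge1\ \ \forall i\in[m]\quad\text{and}\quad\sum_iy_i(z)\le\Lambda d,\qquad\text{for all }z\in Q,\tag{2}$$

$$U^\top U\succeq I\quad\text{and}\quad\|\nabla s_j\|_{(U^\top U)^{-1}}\le\Lambda\, s_j(z^\circ),\qquad\text{for all }j\in[n].\tag{3}$$

Here $\|w\|_A=(w^\top Aw)^{1/2}$. The point $z^\circ$ is broadcast, but $U$ is never sent.

Define the normalized violation $v_j(z)=-s_j(z)/s_j(z^\circ)$. Let $U^+=(U^\top U)^{-1}U^\top$ and $\alpha_j=-(U^+)^\top\nabla s_j/s_j(z^\circ)$. By (3),

$$v_j(z')-v_j(z)=\langle\alpha_j,\,y(z')-y(z)\rangle,\qquad\|\alpha_j\|\le\Lambda.\tag{4}$$

To *publish* $w\in\mathbb R^m$ means to broadcast $U^+w\in\mathbb R^{d+1}$. The holder of constraint $j$ can then compute $\langle\alpha_j,w\rangle$.

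**Algorithm Design.** The main routine, Center$(S)$, takes a list $S$ of $k$ kept constraints. It uses the potential

$$\Psi(z)=\sum_{i=1}^my_i(z)\ln y_i(z)-\lambda\Big(\sum_{j\in S}\ln s_j(z)+k\ln\sigma(z)\Big).\tag{5}$$

All constraints start unmarked. Step $t=0,1,\dots$ proceeds as follows.

(1) *Project.* The root computes $z_t=\arg\min_Q\Psi$ for the current $Q$. Write $y_t=y(z_t)$.

(2) *Select.* Each constraint $j$ draws a fresh independent integer $g_j\ge0$ with $\Pr(g_j\ge p)=2^{-p}$ for $p=0,1,\dots$. Let $j_t$ maximize the *score* $v_j(z_t)+\ell g_j$, with ties broken by index.

(3) *Cut or check.* If $v_{j_t}(z_t)>\ell$, the root keeps $j_t$. We call this a *cut step*. Otherwise it performs a *check step*:

- The root broadcasts $z_t$.
- Each holder evaluates $v_j(z_t)$ to within $1/8$, and marks $j$ if the result exceeds $1/8$.
- A constraint marked for the $\nu$-th time is uploaded and kept with probability $\min\{1,2^\nu/n\}$.

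After $T$ check steps, the routine returns $\hat z=(z^\circ+\bar z)/2$, where $\bar z$ is the average of the checked iterates.

**Tracking the Iterates.** Step (2) must be carried out without broadcasting $z_t$. The holders maintain estimates $\tilde v_{j,t}$ that, with high probability, satisfy

$$|\tilde v_{j,t}-v_j(z_t)|\le\ell.\tag{6}$$

The largest estimated score is aggregated and broadcast. Every constraint whose estimated score is within $2\ell$ of it is uploaded, together with $g_j$. The root computes the exact scores of these *candidates* and finds $j_t$. Being a candidate does not cause a constraint to be kept.

The estimates are formed as follows. Let $P$ be the bound on the number of steps in Lemma 1 below, and let $q=\lceil\log_2(P+1)\rceil$. Put

$$r(\theta)=\big\lceil C_4L\big(1+(q\Lambda\theta/\ell)^2\big)\big\rceil.$$

At the start of a call, the root publishes $r(h)$ independent uniform vectors $\xi_p\in\{\pm1\}^m$. It also broadcasts $z_0$, which gives $\tilde v_{j,0}$.

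To *sketch* a vector $w$ with $\|w\|\le h$, the root broadcasts the numbers $\langle\xi_p,w\rangle$ for $p\le r=r(\|w\|)$. The holder of $j$ estimates $\langle\alpha_j,w\rangle$ by

$$\frac1r\sum_{p\le r}\langle\alpha_j,\xi_p\rangle\langle\xi_p,w\rangle .$$

Coordinate $i$ is *heavy* from the first time that $y_{t,i}>h$ until the end of the call. When it becomes heavy, the root publishes the unit vector $e_i$.

For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit set to zero. Let $\Delta_t=y_t-y_{t^-}$, and let $\Delta_t'$ be $\Delta_t$ with the currently heavy coordinates set to zero. The root acts according to three cases.

- (a) If $\|\Delta_t\|\le h$, it sketches $\Delta_t$.
- (b) If $\|\Delta_t'\|\le h<\|\Delta_t\|$, it broadcasts the heavy entries of $\Delta_t$ and sketches $\Delta_t'$.
- (c) If $\|\Delta_t'\|>h$, it publishes $\Delta_t$.

In each case the holder of $j$ obtains an estimate of $\langle\alpha_j,\Delta_t\rangle$. Adding it to $\tilde v_{j,t^-}$ gives $\tilde v_{j,t}$.

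**Updating the Chart.** Set $W=[n]$. For $\rho=1,2,\dots$, repeat the following with the old chart until $W$ is empty.

(1) Draw a list $S_\rho$ of $k$ independent uniform elements of $W$, and keep them. Compute $\hat z_\rho=\text{Center}(S_\rho)$.

(2) Define

$$H_\rho=I+\sum_{j\in S_\rho}\frac{\nabla s_j\nabla s_j^\top}{s_j(\hat z_\rho)^2},\qquad\omega_j=\frac{\|\nabla s_j\|_{H_\rho^{-1}}}{s_j(\hat z_\rho)}.$$

The root broadcasts $\hat z_\rho$ and $\lceil C_4L\rceil$ vectors $H_\rho^{-1/2}\xi$, for fresh random sign vectors $\xi$. Each holder estimates $\omega_j^2$ by the mean of $\langle\nabla s_j,H_\rho^{-1/2}\xi\rangle^2/s_j(\hat z_\rho)^2$. It removes $j$ from $W$ if the estimate is at most $7$.

The new $z^\circ$ is the average of the points $\hat z_\rho$. The new coordinates are the $d+1$ entries of $z+2\cdot\mathbf 1$, together with

$$1+s_j(z)/s_j(\hat z_\rho)\qquad\text{for all }\rho\text{ and all }j\in S_\rho.\tag{7}$$

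> **Algorithm 1** SkePA: Sketched Polyhedral Approximation
>
> **Initialization:** $J=\emptyset$; $\gamma=4M+2$; $z^\circ=(x^\circ,4)$ for any $x^\circ\in\mathcal X$; $y(z)=z+2\cdot\mathbf 1$.
>
> **repeat**
>
> 1. Update the chart.
> 2. If $\sigma(z^\circ)\le\epsilon/6$, **return** $J$ and the $x$-part of $z^\circ$.
> 3. Set $\gamma\leftarrow\gamma-\sigma(z^\circ)/2$.

## 4 Discussion

**Definition 1** *(Communication cost)* The cost of a protocol is the total number of bits sent over all edges. A broadcast is charged on every edge that it crosses. Local computation is free, and no shared randomness is assumed.

**Definition 2** *(Certified solution)* For $J\subseteq[n]$, let $F_J$ be the function in (1) with the inner maximum restricted to $J$. A pair $(\hat x,J)$ with $\hat x\in\mathcal X$ is a certified $\epsilon$-solution if
$$F(\hat x)\le\min_{\mathcal X}F_J+\epsilon.$$
Since $F_J\le F$, such an $\hat x$ is an $\epsilon$-minimizer of $F$.

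**Assumption 1** The data satisfy the following.

a) $\mathcal X$ is a nonempty compact convex subset of the unit ball, and $f:\mathcal X\to[-1,1]$ is continuous and convex. Both are known to the root.

b) $\|a_j\|\le1$, $|b_j|\le1$ and $M\ge1$. The entries of $(a_j,b_j)$ are multiples of $2^{-L}$, where $L\ge\log_2(4NndM/\epsilon)$.

**Assumption 2** The network has a given spanning tree of depth $D$ at the root. The coordinator model is the case $D=1$.

**Theorem 1** *(Communication cost of SkePA)* Under Assumptions 1 and 2, with probability at least $9/10$, SkePA returns a certified $\epsilon$-solution after

- $\tilde O(d^{2/5})$ broadcasts of vectors in $\mathbb R^{d+1}$,
- $\tilde O(d^{6/5})$ broadcasts and aggregations of scalars, and
- $\tilde O(d^{7/5})$ uploads of constraints, in total over all agents.

Every transmitted number has $O(L)$ bits. Hence the communication cost is

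$$\tilde O\big(Nd^{7/5}+Dd^{12/5}\big).\tag{8}$$

**Corollary 1** *(Constrained and linear programs)* Under Assumptions 1 and 2, each of the following can be done with probability at least $9/10$ at cost (8).

a) If the problem $f^*=\min\{f(x):x\in\mathcal X,\ \langle a_j,x\rangle\le b_j\ \forall j\}$ is feasible, find $\hat x\in\mathcal X$ with $f(\hat x)\le f^*+\epsilon$ and $\langle a_j,\hat x\rangle\le b_j+\epsilon$ for all $j$.

b) Let $c$ be known to the root, with $\|c\|\le1$. Suppose that $V^*=\min\{\langle b,w\rangle:\sum_jw_ja_j=c,\ w\ge0\}$ has a minimizer with $\|w\|_1\le R$, for a known $R\in[1,2^L]$. Find $\hat w\ge0$ with $\langle b,\hat w\rangle\le V^*+\epsilon$ and $\|\sum_j\hat w_ja_j-c\|\le\epsilon$.

Part b) is the standard form treated by Ghadiri et al. [2024].

The exponent comes from three counts of broadcast vectors. Tolerating violations of size $\ell$ takes about $\ell$ check steps. Detecting such violations in moves of length $h$ takes about $h^2/\ell^2$ random vectors. The entropy in (5) allows only about $d/h$ heavy coordinates and long moves. All three counts equal $d^{2/5}$ for our parameters. Complete proofs are in the supplementary material.

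## 5 Conclusion

We showed that a network can optimize over the intersection of its agents' polytopes to high accuracy while broadcasting only $\tilde O(d^{2/5})$ vectors. This improves the communication complexity of linear programming when there are many agents.

The result has limits. It concerns explicitly given polytopes, and says nothing about how well they approximate a nonconvex bilevel feasible set. Its additive term and its number of rounds are larger than those of an interior-point method. We do not know whether the exponent $7/5$ is optimal.

## Supplementary Material

### A Conventions

"With high probability" means with probability at least $1-2^{-CL}$, where $C$ can be made any desired constant by enlarging the $C_i$.

We use the following form of Bernstein's inequality for products of subgaussian variables (Vershynin [2018], Lemma 2.7.7 and Theorem 2.8.1). Let $\alpha,w$ be fixed vectors, let $\xi_p$ be independent uniform sign vectors, and let $r\ge\beta\ge1$. Then, with probability at least $1-2e^{-\beta}$,

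$$\Big|\frac1r\sum_{p\le r}\langle\alpha,\xi_p\rangle\langle\xi_p,w\rangle-\langle\alpha,w\rangle\Big|\le C_0\|\alpha\|\|w\|\sqrt{\beta/r},\tag{9}$$

where $C_0$ is an absolute constant.

In Sections B and C we assume that the current chart satisfies (2) and (3), and that

$$s_j(z^\circ)\ge4\eta\ \ \forall j\in[n],\qquad\sigma(z^\circ)\ge\epsilon/12.\tag{10}$$

Section D verifies these conditions. Since $\gamma$ never increases, $\sigma\le4M+3$ on $Z$.

The root computes exactly, and uploaded constraints are sent exactly. Other transmitted reals are rounded deterministically. They have magnitude $2^{O(L)}$, because $\|U^+\|\le1$ and $H_\rho\succeq I$. The agents' estimates are sums of $2^{O(L)}$ products of boundedly many such numbers, divided by slacks that are at least $\eta=2^{-O(L)}$. Thus $O(L)$ bits per number make the total rounding error in each estimate at most $1/8$.

### B Analysis of Center

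In the *ideal run* of Center, $j_t$ is the exact maximizer in step (2). This run depends on the integers $g_j$ and on the coins of step (3). It does not depend on the vectors $\xi_p$. Lemmas 1–3 concern the ideal run, and Lemma 4 shows that the protocol reproduces it.

Let $Q_t$ be the set $Q$ at the start of step $t$. Each $Q_t$ is compact and convex. It contains $z^\circ$, at which $\Psi$ is finite. Since $\Psi$ is lower semicontinuous and strictly convex, $z_t$ is well defined. Square roots of vectors are taken entrywise.

**Lemma 1** *(Movement)* Let

$$B=\Lambda d\ln(\Lambda d)+\lambda k\Big(\ln\frac6\eta+\ln\frac{12(4M+3)}\epsilon\Big)=\tilde O(d).$$

For all times $t_0<t_1<\cdots$,

$$\sum_p\big\|\sqrt{y_{t_{p+1}}}-\sqrt{y_{t_p}}\big\|^2\le B.\tag{11}$$

The number of steps is at most $P=T+\lceil4\Lambda^3dB/\ell^2\rceil=\tilde O(d^{6/5})$.

*Proof.* Write $\Psi=E\circ y+\psi$, where $E(y)=\sum_iy_i\ln y_i$ and $\psi$ is convex. Let $t<t'$, so that $z_{t'}\in Q_t$. Optimality of $z_t$ along the segment to $z_{t'}$ gives

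$$\langle\nabla E(y_t),y_{t'}-y_t\rangle+\psi(z_{t'})-\psi(z_t)\ge0.$$

Therefore

$$\Psi(z_{t'})-\Psi(z_t)\ge\sum_i\Big(y_{t',i}\ln\frac{y_{t',i}}{y_{t,i}}-y_{t',i}+y_{t,i}\Big)\ge\|\sqrt{y_{t'}}-\sqrt{y_t}\|^2.$$

The last step uses $a\ln(a/b)\ge2a-2\sqrt{ab}$ for $a,b>0$.

These inequalities telescope. We have $\Psi(z_0)\le\Psi(z_t)\le\Psi(z^\circ)$ for all $t$, and (2) and (10) give $\Psi(z^\circ)-\Psi(z_0)\le B$. This proves (11).

Every coordinate is at most $\Lambda d$, so

$$\|y_{t'}-y_t\|^2\le4\Lambda d\,\|\sqrt{y_{t'}}-\sqrt{y_t}\|^2.\tag{12}$$

At a cut step, $v_{j_t}(z_t)>\ell$ and $v_{j_t}(z_{t+1})\le0$. By (4), $\|y_{t+1}-y_t\|\ge\ell/\Lambda$. By (11) and (12), there are at most $4\Lambda^3dB/\ell^2$ cut steps. ∎

**Lemma 2** *(Output)* With high probability, $s_j(\hat z)\ge s_j(z^\circ)/4$ for all $j\in[n]$. Moreover $\sigma(\hat z)>0$, and every $z$ in the final set $Q$ satisfies

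$$\sum_{j\in S}\frac{s_j(z)}{s_j(\hat z)}+k\,\frac{\sigma(z)}{\sigma(\hat z)}\le6k.\tag{13}$$

*Proof.* At most $nP$ integers $g_j$ are drawn, so with high probability all of them are at most $G$. Then, at a check step, every $j$ satisfies

$$v_j(z_t)\le v_{j_t}(z_t)+\ell g_{j_t}\le(1+G)\ell.$$

A constraint marked at this step has $v_j(z_t)>0$, and any other constraint has $v_j(z_t)\le1/4$. A kept constraint is never violated again, and a constraint is certainly kept once $2^\nu\ge n$. So each constraint is marked at most $\log_2(2n)$ times. Hence

$$v_j(\bar z)\le\frac14+\frac{(1+G)\ell\log_2(2n)}T\le\frac12 .$$

Since $v_j(z^\circ)=-1$, we get $v_j(\hat z)\le-1/4$. This is the first claim.

Now fix $t$ and $z\in Q_t$. By (2),

$$\langle\nabla E(y_t),y(z)-y_t\rangle\le\Lambda d(1+\ln(\Lambda d))=\lambda k.$$

On the segment from $z_t$ to $z$, the concave function $\sigma$ is at least its linear interpolation. Optimality of $z_t$ thus gives

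$$0\le\lambda k-\lambda\Big[\sum_{j\in S}\Big(\frac{s_j(z)}{s_j(z_t)}-1\Big)+k\Big(\frac{\sigma(z)}{\sigma(z_t)}-1\Big)\Big].$$

This is (13) with $z_t$ in place of $\hat z$ and $3k$ in place of $6k$.

For $z$ in the final $Q$, this holds at every check step, and all numerators are nonnegative. Each denominator at $\hat z$ is at least half the mean of its positive values at the checked iterates. Convexity of $a\mapsto1/a$ now gives (13). ∎

**Lemma 3** *(Uploads)*

a) At each step, the expected number of constraints whose score is within $4\ell$ of the maximum is at most $32$.

b) There is an event $\mathcal E$ of high probability such that the number $Y$ of constraints kept in check steps satisfies $\mathbb E[Y\mathbf 1_{\mathcal E}]=O(dLT)$.

*Proof.* a) For every real $a$, we have $\Pr(g_j\ge a-4)\le32\Pr(g_j>a)$. Condition on the past and on the other scores. The probability that $j$ is within $4\ell$ of the maximum is then at most $32$ times the probability that $j$ is the unique maximizer. The latter events are disjoint, so summing over $j$ gives the claim.

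b) Fix $V\subseteq[n]$. Follow the coins tossed for members of $V$, and let $A$ be the running sum of their success probabilities. Since $(1-\pi)e^\pi\le1$ for $\pi\in[0,1]$, the process

$$e^{A}\,\mathbf 1\{\text{all these coins have failed}\}$$

is a nonnegative supermartingale starting at $1$. By the maximal inequality, the probability that $A$ ever exceeds $\kappa$ while all the coins have failed is at most $e^{-\kappa}$.

An arrangement of $n$ hyperplanes in $\mathbb R^{d+1}$ produces at most $(n+1)^{d+1}$ sets of the form $V(z)=\{j:s_j(z)<0\}$. Take $\kappa=O(dL)$ large enough for a union bound over these sets. Let $\mathcal E$ be the event that the above happens for none of them.

Consider a check step $t$ before which $\mathcal E$ has not failed. No member of $V(z_t)$ has been kept, so the earlier coins of its members have total probability at most $\kappa$. Every constraint marked at this step lies in $V(z_t)$. At its $\nu$-th mark, its coin has probability at most

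$$\frac{2^\nu}n=\frac2n+\sum_{\nu'=1}^{\nu-1}\frac{2^{\nu'}}n .$$

The last sum is the total probability of its earlier coins, since none of those had probability $1$. Hence this step keeps at most $\kappa+2$ constraints in conditional expectation. There are $T$ check steps. ∎

**Lemma 4** *(Tracking)* With high probability, (6) holds for all $j$ and $t$, and the protocol reproduces the ideal run. In that case it broadcasts $\tilde O(d^{2/5})$ vectors, and broadcasts or aggregates $\tilde O(d^{6/5})$ scalars. Every candidate has a score within $4\ell$ of the maximum.

*Proof. Accuracy.* Condition on the ideal run, which is independent of the $\xi_p$. By (4), (9) and the choice of $r(\cdot)$, with high probability every sketch of one of its vectors $\Delta_t$ or $\Delta_t'$ has error at most $\ell/(2q)$, for every $j$. The chain $t,t^-,(t^-)^-,\dots$ reaches $0$ in at most $q$ moves. The error in $\tilde v_{j,t}$ is therefore at most $\ell/2+1/8\le\ell$.

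Given (6), every maximizer of the exact score is a candidate. Also, every candidate has an exact score within $4\ell$ of the maximum. By induction on $t$, the protocol follows the ideal run.

*Cost.* The intervals $(t^-,t]$ have at most $q$ different lengths, and intervals of the same length are disjoint. By (11),

$$\sum_t\|\sqrt{y_t}-\sqrt{y_{t^-}}\|^2\le qB.\tag{14}$$

Cauchy–Schwarz along the chain from $t$ to $0$ gives, for every coordinate $i$,

$$\max_ty_{t,i}\le2y_{0,i}+2q\sum_t\big(\sqrt{y_{t,i}}-\sqrt{y_{t^-,i}}\big)^2.$$

Summing over $i$ gives $\sum_i\max_ty_{t,i}\le2\Lambda d+2q^2B$. So only $\tilde O(d/h)$ coordinates ever become heavy.

A coordinate that is not heavy at time $t$ is at most $h$ at both $t$ and $t^-$. Together with (12) and (14), this gives

$$\sum_t\|\Delta_t'\|^2\le4hqB=\tilde O(dh),\qquad\sum_t\|\Delta_t\|^2\le4\Lambda dqB=\tilde O(d^2).$$

We can now count each case.

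- Case (a) uses $\sum_tr(\|\Delta_t\|)=\tilde O(P+d^2/\ell^2)=\tilde O(d^{6/5})$ scalars in total.
- Case (b) occurs $\tilde O(d^2/h^2)=\tilde O(d^{4/5})$ times. Each occurrence uses $\tilde O(d/h)+r(h)=\tilde O(d^{2/5})$ scalars.
- Case (c) occurs $\tilde O(d/h)$ times, and each occurrence uses one vector.

Selection uses $O(1)$ further scalars per step. The total number of broadcast vectors is

$$T+r(h)+\tilde O(d/h)=\tilde O(\ell+h^2/\ell^2+d/h)=\tilde O(d^{2/5}).\qquad∎$$

### C Analysis of the Chart Update

**Lemma 5** *(Halving)* In each iteration $\rho$, with high probability, at least half of $W$ is removed, and every removed constraint has $\omega_j\le4$.

*Proof.* By (9) with $\alpha=w$, with high probability every estimate lies between $\omega_j^2/2-1$ and $3\omega_j^2/2+1$. So removed constraints have $\omega_j\le4$, and all constraints with $\omega_j\le2$ are removed. It remains to show that at least half of $W$ has $\omega_j\le2$.

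By Lemma 2 and (10), $\hat z_\rho$ lies in $Z_\eta=\{z\in Z:s_j(z)\ge\eta\ \forall j\}$. This point depends on the sample, so we use an $(\eta/20)$-net of $Z_\eta$. The net can be chosen inside $Z_\eta$, with $e^{O(dL)}$ points.

Fix a net point $z$, and put $w_j=\nabla s_j/s_j(z)$. Let $A_p$ be $I$ plus the sum of $w_jw_j^\top$ over the first $p$ samples. Call $A_p$ *bad* if more than half of the $j\in W$ have $\|w_j\|_{A_p^{-1}}>1$.

Let $X_p=1$ if $A_{p-1}$ is not bad, or if the $p$-th sample $j$ has $\|w_j\|_{A_{p-1}^{-1}}>1$. Otherwise let $X_p=0$. Given the past, $X_p=1$ with probability at least $1/2$.

Suppose that $A_k$ is bad. Then all earlier $A_p$ are bad, so the determinant at least doubles whenever $X_p=1$. For large $C_1$,

$$\sum_pX_p\le\log_2\det A_k\le(d+1)\log_2(1+2k/\eta^2)\le k/4.$$

By the Azuma–Hoeffding inequality, this has probability at most $e^{-k/8}$. A union bound shows that, with high probability, $A_k$ is bad at no net point.

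At the net point nearest to $\hat z_\rho$, all slacks agree with those of $\hat z_\rho$ within a factor $1.1$. For that net point, $\omega_j\le1.21\,\|w_j\|_{A_k^{-1}}$. Thus $\omega_j\le2$ for at least half of $W$. ∎

**Lemma 6** *(New chart)* With high probability, the update ends within $L$ iterations and produces a chart. The new point $z^\circ_{\rm new}$ satisfies

$$s_j(z^\circ_{\rm new})\ge\tfrac14s_j(z^\circ)\ \ \forall j,\qquad\sigma(z^\circ_{\rm new})\ge\tfrac16\max_Q\sigma.\tag{15}$$

*Proof.* By Lemma 5 there are at most $\log_2n+1\le L$ iterations.

Each $\hat z_\rho$ satisfies both inequalities in (15). The first is Lemma 2, and the second follows from the last term of (13). Both survive averaging, since $s_j$ is affine and $\sigma$ is concave. In particular $z^\circ_{\rm new}\in Q$.

The lists $S_\rho$ are kept, so all new coordinates are at least $1$ on $Q$. By (13), their sum on $Q$ is at most $6(d+1)+7kL\le\Lambda d$. This is (2).

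The new matrix satisfies $U^\top U\succeq H_\rho\succeq I$ for every $\rho$. If $j$ was removed in iteration $\rho$, then

$$\|\nabla s_j\|_{(U^\top U)^{-1}}\le4s_j(\hat z_\rho)\le4L\,s_j(z^\circ_{\rm new}).$$

The last inequality holds because $s_j$ is positive at all the averaged points. Since $4L\le\Lambda$, this is (3). ∎

### D Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Initially $U=I$, all coordinates lie in $[1,6]$, $s_j(z^\circ)\ge2$ and $\sigma(z^\circ)\ge1$. So (2), (3) and (10) hold.

Call one iteration of Algorithm 1 a *phase*. Suppose that the high probability events above occur in the first $K$ phases. There are $O(KL)=O(L^2)$ such events, so this has probability at least $0.95$.

*Termination.* Let $\Gamma=\max_Q\sigma$. Initially $\Gamma\le4M+3$, and keeping constraints cannot increase it. If a phase does not return, then after its chart update

$$\Gamma\ge\sigma(z^\circ)>\epsilon/6\qquad\text{and}\qquad\sigma(z^\circ)\ge\Gamma/6.$$

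Lowering $\gamma$ multiplies $\Gamma$ by at most $11/12$. It also leaves $\sigma(z^\circ)>\epsilon/12$, so the chart remains valid. By the choice of $K$, the algorithm returns within $K$ phases. By (15), the slacks of $z^\circ$ at the start of each of these phases are at least $4^{-(K-1)}=4\eta$. This verifies (10) throughout.

*Correctness.* At termination, $z^\circ=(\hat x,\hat\tau)$ satisfies all $n$ lifted constraints, so $F(\hat x)\le\varphi(z^\circ)$. By (15),

$$\varphi(z^\circ)-\min_Q\varphi\le\Gamma\le6\sigma(z^\circ)\le\epsilon.$$

Since $Q$ is nonempty, the constraint $\sigma\ge0$ does not change the minimum of $\varphi$. All violations on $\mathcal X$ are at most $2$, so the bound $\tau\le4$ does not change it either. Hence $\min_Q\varphi=\min_{\mathcal X}F_J$, and $(\hat x,J)$ is a certified $\epsilon$-solution.

*Cost.* There are $O(L^2)$ calls to Center. Lemma 4 bounds the broadcasts and aggregations in each call.

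By Lemmas 3 and 4, on the good events each call uploads $O(P+dLT)=\tilde O(d^{7/5})$ constraints in expectation. Markov's inequality bounds the total number of uploads, with additional failure probability at most $0.05$.

Each iteration of the chart update adds $O(L)$ vector broadcasts and $k$ uploads. To sample from $W$, the agents aggregate subtree counts. Each of the $k$ requests then descends the tree at random, in proportion to these counts.

A broadcast or aggregation crosses at most $N$ edges. An upload carries $\tilde O(d)$ bits over at most $D$ edges. This gives (8). ∎

*Proof of Corollary 1.* Both reductions change $L$ by at most a constant factor.

a) Take $M=3/\epsilon$. Then $F(\hat x)\le f^*+\epsilon$, so $f(\hat x)\le f^*+\epsilon$. The largest violation is at most $(2+\epsilon)/M\le\epsilon$.

b) Let $\mu$ be the least power of two with $\mu\ge(2R+1)/\epsilon$. Apply Theorem 1 with accuracy $\epsilon/\mu$, with $\mathcal X$ the unit ball, $f(x)=-\langle c,x\rangle$, $M=R$, and right-hand sides $b_j/\mu$. For $J\subseteq[n]$, define

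$$V_J=\min\Big\{\langle b,w\rangle+\mu\Big\|c-\sum_jw_ja_j\Big\|:\ w\ge0,\ \|w\|_1\le R,\ \operatorname{supp}w\subseteq J\Big\}.$$

Write the norm as a maximum over the unit ball and apply the minimax theorem. This gives $V_J=-\mu\min_{\mathcal X}F_J$. For the returned set $J$, Definition 2 then yields

$$V_J\le V_{[n]}+\epsilon\le V^*+\epsilon.$$

The root knows all the constraints in $J$, so it can compute a minimizer $\hat w$ for $V_J$. Then $\langle b,\hat w\rangle\le V^*+\epsilon$. Since $|\langle b,\hat w\rangle|\le R$ and $|V^*|\le R$, we also have $\|c-\sum_j\hat w_ja_j\|\le(2R+\epsilon)/\mu\le\epsilon$. ∎
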